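# Tropical Fermat–Weber Sets of Non-Finite Data: Limits, Structure and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical one-infinity pseudonorms are polyhedral gauges whose asymmetry is set by a bias. Sabol and Yoshida posed their Fermat–Weber problem for data with infinite coordinates, and showed that a restricted min-cost flow problem produces a solution when it is feasible. We keep their assumption that no data point is identically $+\infty$ or $-\infty$, and we drop the feasibility hypothesis. We characterize all limits, finite or at infinity, of Fermat–Weber points of finite approximations, and we compute one in strongly polynomial time. The finite limits are exactly the solutions of Sabol and Yoshida. When they exist they form a contractible set, not always convex, and we determine when it is bounded. We also show that deciding uniqueness is coNP-complete, and that two infinite entries in a weighted sample can force exponentially many convex pieces. Finally, we characterize inverse feasibility when all points have the same bias.

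**Keywords:** Location problem, Tropical metric, Min-cost flow, Compactification, Computational complexity, Inverse problem

## 1 Introduction

Given sites $v_1,\dots,v_m$, positive weights $w_i$ and a distance $d$, the *Fermat–Weber problem* is to minimize
$$f(x)=\sum_{i=1}^m w_i\,d(x,v_i).$$
Its minimizers form the *Fermat–Weber set*. For polyhedral gauges this set often contains more than one point [1], so finding a solution and describing all solutions are different tasks.

For tropical distances and finite data, both tasks are well understood. Lin and Yoshida [2] treated the tropical metric, and Comăneci and Joswig [3] solved an asymmetric version by transportation. Sabol, Barnhill, Yoshida and Miura [4] interpolated between the two distances and recovered the whole Fermat–Weber set from one min-cost flow. Comăneci and Plastria [5] determined, for any gauge, how much weight can be moved arbitrarily far away while the solutions stay bounded.

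Sabol and Yoshida [6] allowed coordinates equal to $\pm\infty$, provided no site is identically $+\infty$ or $-\infty$. They defined solutions by a first-order condition, and proved that an optimal flow on a subgraph $\mathcal G^-$ of the usual network yields one. Their theorem gives nothing when $\mathcal G^-$ carries no flow. It also does not describe the full solution set, part of which the optimal flows can miss.

We address both points under the same assumption on the data. Our main result, Theorem 2, describes every limit of Fermat–Weber points of finite approximations and computes one whether or not $\mathcal G^-$ carries a flow. It identifies the solution set of [6] with the set of finite limits, proves that it is contractible when nonempty, and determines when it is bounded. Section 4 computes the whole set and shows that this can be intractable. Section 5 extends an inverse feasibility result of Cox and Curiel [7] to non-finite data and hybrid gauges.

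## 2 Preliminaries

Let $n\ge2$ and $\mathbb T=\mathbb R^n/\mathbb R\mathbf 1$, with norm $\|x\|=\max_jx_j-\min_jx_j$. For $S\subseteq[n]$ we write $\mathbf 1_S$ for the indicator vector, $\Delta_S=\operatorname{conv}\{\mathbf 1_j:j\in S\}$, and $s(S)=\sum_{j\in S}s_j$. We call $S$ *proper* if $\emptyset\ne S\ne[n]$. Finally, $t_+=\max(t,0)$.

### 2.1 Finite Samples and Flows

Fix weights $w_i>0$ and biases $\Lambda=(\lambda_i)\in[0,1]^m$, and put
$$\alpha_i=nw_i(1-\lambda_i),\qquad \beta_i=nw_i\lambda_i,\qquad \delta=\frac1n\sum_i(\beta_i-\alpha_i).$$
For a sample $U\in\mathbb R^{m\times n}$ with rows $u_i$, the objective of [4, 6] is, up to an additive constant,
$$f_U(x)=\sum_i\Big(\beta_i\max_j(x_j-U_{ij})-\alpha_i\min_j(x_j-U_{ij})\Big)-\delta\sum_jx_j .$$
It is coercive on $\mathbb T$, locally uniformly in $U$. Hence its set of minimizers $\mathrm{FW}(U)$ is a nonempty polytope, and depends upper semicontinuously on $U$. The problem has the symmetry $(U,\Lambda,x)\mapsto(-U,\mathbf 1-\Lambda,-x)$.

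A *flow* is a pair $(p,q)$ of non-negative $m\times n$ matrices with
$$\sum_jp_{ij}=\beta_i,\qquad\sum_jq_{ij}=\alpha_i,\qquad\sum_i(p_{ij}-q_{ij})=\delta .$$
Here $p_{ij}$ lives on an arc $\phi_i\to j$ of cost $U_{ij}$, and $q_{ij}$ on an arc $j\to\psi_i$ of cost $-U_{ij}$. Put
$$A_i(x)=\operatorname*{argmax}_j(x_j-U_{ij}),\qquad B_i(x)=\operatorname*{argmin}_j(x_j-U_{ij}).$$
A flow is *tight at $x$* if $p_{ij}>0$ implies $j\in A_i(x)$, and $q_{ij}>0$ implies $j\in B_i(x)$. Linear programming duality gives the following.

**Lemma 1** ([4]). *Minimum-cost flows exist. A flow is tight at $x$ if and only if it has minimum cost and $x\in\mathrm{FW}(U)$.*

### 2.2 Infinite Coordinates

From now on $V\in[-\infty,\infty]^{m\times n}$ has rows $v_i$, and every sample satisfies the standing assumption of [6].

**Assumption 1.** No $v_i$ equals $+\infty\mathbf 1$ or $-\infty\mathbf 1$.

For $x\in\mathbb T$, define $A_i(x)$, $B_i(x)$ and tightness as above, with $V$ in place of $U$.

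**Definition 1** ([6]). The *Fermat–Weber set* of $V$ is $\mathcal X^*=\{x\in\mathbb T:\mathbf 0\in D(x)\}$, where
$$D(x)=\sum_i\big(\beta_i\Delta_{A_i(x)}-\alpha_i\Delta_{B_i(x)}\big)-\delta\mathbf 1 .$$

Up to sign, $D(x)$ is the extended subdifferential of [6]. Thus $x\in\mathcal X^*$ exactly when some flow is tight at $x$.

Let $J_i^-,J_i^0,J_i^+$ be the sets of indices at which $v_i$ is $-\infty$, finite and $+\infty$. Replacing $\pm\infty$ by $\pm T$ gives a finite sample
$$V(T)=V(0)+T\Sigma,\qquad \Sigma\in\{0,\pm1\}^{m\times n}.$$
The graph $\mathcal G^-$ keeps the arcs $\phi_i\to j$ with $j\in\operatorname{argmin}_l\Sigma_{il}$, and the arcs $j\to\psi_i$ with $j\in\operatorname{argmax}_l\Sigma_{il}$. Its infinite costs are replaced by a common real number. By Lemma 1,
$$\mathcal G^-\text{ carries a flow}\iff\mathbf 0\in\mathrm{FW}(\Sigma).\tag{1}$$

**Theorem 1** (Sabol–Yoshida [6, Theorem 2]). *A minimum-cost flow on $\mathcal G^-$, if there is one, yields a point of $\mathcal X^*$.*

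### 2.3 Points at Infinity

Let $\overline{\mathbb T}$ be the closure of $\mathbb T$ in $[-\infty,\infty]^{n\times n}$ under the embedding $x\mapsto(x_j-x_l)_{j,l}$. This is the usual permutohedral compactification, and $\mathbb T$ is open in it. Convergence in $\overline{\mathbb T}$ implies convergence in both the min-plus and the max-plus projective space.

For $z\in\overline{\mathbb T}$, finiteness of $z_{jl}$ is an equivalence relation on $[n]$. Its classes, the *levels* of $z$, are totally ordered by the condition $z_{jl}=+\infty$. Numbering the levels shows that $z=\lim_{t\to\infty}(y+t\xi)$ for some $y\in\mathbb R^n$ and $\xi\in\mathbb Z^n$.

**Definition 2.** The *limit set* $\mathcal L\subseteq\overline{\mathbb T}$ consists of the limits of all convergent sequences $x^k\in\mathrm{FW}(U^k)$, where the $U^k$ are finite and tend to $V$ entrywise.

### 2.4 Linear Perturbations

Let $h$ be the sum of a linear form and finitely many non-negative multiples of functions $\max_{j\in J}(x_j-c_j)$ and $-\min_{j\in J}(x_j-c_j)$. Let $h^\infty$ be the function obtained by setting every $c_j$ to zero. Let $Z$ be a polytope such that $h_s=h+\langle s,\cdot\rangle$ is well defined on $\mathbb T$ for all $s\in Z$. Put
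$$Y(h,Z)=\{x\in\mathbb T:\mathbf 0\in\partial h(x)+Z\}=\bigcup_{s\in Z}\operatorname{argmin}h_s,$$
$$\mu(s)=\min_{S\text{ proper}}\big(h^\infty(\mathbf 1_S)+s(S)\big).$$

**Lemma 2.** *We have $h_s^\infty(x)\ge\mu(s)\|x\|$. The set $Y(h,Z)$ is nonempty and bounded if and only if $\mu>0$ on $Z$.*

*Proof.* Normalize $\min_jx_j=0$. Term by term, $h_s^\infty(x)=\int_0^{\|x\|}h_s^\infty(\mathbf 1_{\{j:x_j>t\}})\,dt$, which is the level-set formula for Lovász extensions. This gives the inequality.

Choose $C$ with $|h-h^\infty|\le C$. If $\mu\ge\mu_0>0$ on $Z$, then $h_s(x)\ge\mu_0\|x\|-C$ and $h_s(\mathbf 0)\le C$. So minimizers exist and have norm at most $2C/\mu_0$.

Now suppose that $Y(h,Z)\ne\emptyset$ and that $\mu\le0$ somewhere on $Z$. If $h_s$ has a minimizer then $\mu(s)\ge0$, so by continuity $\mu(s)=0$ for some $s\in Z$. This $h_s$ is polyhedral and bounded below, so it has a minimizer $x$. Choose a proper $S$ with $h_s^\infty(\mathbf 1_S)=0$. For all $t\ge0$,
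$$h_s(x+t\mathbf 1_S)\le h_s(x)+t\,h_s^\infty(\mathbf 1_S)=h_s(x).$$
Hence $Y(h,Z)$ is unbounded. ∎

## 3 Solution Sets of Non-Finite Samples

A small sample already shows both limitations of Theorem 1.

**Example 1.** Take $\Lambda=\mathbf 1$, unit weights, and $v_1=(0,0,0)$, $v_2=(0,1,2)$, $v_3=(-\infty,-\infty,0)$. Flows are multiples of doubly stochastic matrices, so $x\in\mathcal X^*$ exactly when the sets $A_i(x)$ have distinct representatives. Only the choices $(3,2,1)$ and $(3,1,2)$ occur. In the plane $x_3=0$ they give
$$\mathcal X^*=\{-1\le x_2\le0,\ x_1\le x_2-1\}\ \cup\ \{-2\le x_1\le0,\ x_2\le\min(0,x_1+1)\}.$$
This set contains $(-6,0,0)$ and $(0,-6,0)$ but not their midpoint. The unique optimal flow on $\mathcal G^-$ is tight only on the second piece.

Now raise $w_3$ to $7$. Node $3$ needs $\delta=9$ units but can receive only $6$ in $\mathcal G^-$, so Theorem 1 does not apply. However, $\beta_3>2\delta$ forces $p_{3j}>0$ for all $j$, so $\mathrm{FW}(U)=\{u_3\}$ for every finite $U$. Thus $\mathcal L=\{z:z_{31}=z_{32}=+\infty\}$.

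We first extend tightness to points at infinity.

**Definition 3.** Let $z\in\overline{\mathbb T}$. Write $j\succ_il$ if none of the three terms $z_{jl}$, $-V_{ij}$, $V_{il}$ is $-\infty$, and their sum lies in $(0,+\infty]$. A flow is *compatible with $z$* if for every $i$:

- (C1) $j\succ_il$ implies $p_{il}=0$ and $q_{ij}=0$;
- (C2) if the relation $\succ_i$ is nonempty, then $p_{ij}q_{ij}=0$ for all $j$.

**Lemma 3.** *A point $z$ lies in $\mathcal L$ if and only if some flow is compatible with $z$. Moreover, $\mathcal L\cap\mathbb T=\mathcal X^*$.*

*Proof.* Let $U^k\to V$ and $x^k\to z$, with $x^k\in\mathrm{FW}(U^k)$. The polytope of flows does not depend on the sample. After passing to a subsequence, one of its vertices is optimal for every $U^k$, and hence tight at $x^k$. If $j\succ_il$, then $x_j^k-U_{ij}^k>x_l^k-U_{il}^k$ for large $k$. So $l$ does not maximize $x^k-u_i^k$, the index $j$ does not minimize it, and no index does both. This gives (C1) and (C2).

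Conversely, let $(p,q)$ be compatible with $z=\lim(y+t\xi)$, where $\xi\in\mathbb Z^n$. For large $\tau$ put $x=y+3\tau\xi$. We construct a finite sample for which the flow is tight at $x$. Fix $i$ and define intervals
$$I_j=\begin{cases}[x_j+\tau,\infty)&j\in J_i^-,\\ \{x_j-V_{ij}\}&j\in J_i^0,\\ (-\infty,x_j-\tau]&j\in J_i^+.\end{cases}$$
We claim that, for large $\tau$,
$$j\succ_il\iff\inf I_j>\sup I_l .\tag{2}$$
Both sides fail if $j\in J_i^+$ or $l\in J_i^-$. Otherwise
$$\inf I_j-\sup I_l=(x_j-x_l)+(-V_{ij}(\tau))+V_{il}(\tau),$$
and each of the last two terms is constant or equal to $\tau$. The first term equals $z_{jl}$ if $z_{jl}$ is finite. Its slope in $\tau$ is at least $3$ if $z_{jl}=+\infty$, and at most $-3$ if $z_{jl}=-\infty$. This proves (2).

By Assumption 1, the numbers $a=\max_j\inf I_j$ and $b=\min_j\sup I_j$ are finite. If $a\le b$, set $t_j=a\in I_j$ for all $j$.

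If $a>b$, then $\succ_i$ is nonempty, so the $i$-th rows of $p$ and $q$ have disjoint supports. By (C1) and (2), $p_{ij}>0$ implies $a\in I_j$, and $q_{ij}>0$ implies $b\in I_j$. Set $t_j=a$ in the first case and $t_j=b$ in the second. For every other $j$, choose $t_j$ in the nonempty set $I_j\cap[b,a]$.

Put $U_{ij}=x_j-t_j$, and do this for every $i$. The flow is tight at $x$ for $U$, so $x\in\mathrm{FW}(U)$. As $\tau\to\infty$, we have $U\to V$ and $x\to z$. Hence $z\in\mathcal L$.

Finally, let $z=x\in\mathbb T$. Then $j\succ_il$ means $x_j-V_{ij}>x_l-V_{il}$, so (C1) is tightness. It implies (C2), because $A_i(x)\cap B_i(x)=\emptyset$ when $x-v_i$ is not constant. ∎

**Lemma 4.** *The set $\mathcal L$ is nonempty, compact and connected.*

*Proof.* Let $\mathcal U_k$ be the convex set of finite matrices with $|U_{ij}-V_{ij}|\le1/k$ where $V_{ij}$ is finite, and $\pm U_{ij}\ge k$ where $V_{ij}=\pm\infty$. The map $\mathrm{FW}$ is upper semicontinuous with nonempty connected values, so $\bigcup_{U\in\mathcal U_k}\mathrm{FW}(U)$ is connected. The closures of these sets in $\overline{\mathbb T}$ form a decreasing sequence of nonempty compact connected sets, and their intersection is $\mathcal L$. ∎

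Replacing infinities by large numbers is mentioned in [6] for the feasible case. The next lemma shows what this achieves in general. Let $R=\max_{i,j}|V_{ij}(0)|$ and $T_0=4nR+1$.

**Lemma 5.** *Any optimal flow for $V(T_0)$ is optimal for all $V(T)$ with $T\ge T_0$. From it, a shortest-path computation gives $y\in\mathbb R^n$ and $\xi\in\{0,-1,-2\}^n$ with*
$$y+T\xi\in\mathrm{FW}(V(T))\qquad\text{for all }T\ge T_0 .$$
*If $\mathcal G^-$ carries a flow then $\xi=\mathbf 0$. Otherwise $\xi$ is not constant.*

*Proof.* Form a digraph on $[n]$ with an arc $j\to l$ for every $i$ such that $p_{ij}>0$ or $q_{il}>0$. For a finite sample $U$, give this arc length $U_{il}-U_{ij}$. The flow is tight at $x$ exactly when $x_l-x_j$ is at most the length of each arc $j\to l$. By Lemma 1, the flow is therefore optimal for $U$ exactly when there is no negative cycle.

In that case these inequalities describe $\mathrm{FW}(U)$. Their greatest non-positive solution has, as its $l$-th coordinate, the least length of a possibly empty path ending at $l$.

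For $U=V(T)$, a simple path or cycle has length $aT+b$, where $a\in\mathbb Z$ is its length for $\Sigma$ and $|b|\le2nR$. For $T\ge T_0$, such lengths compare as the pairs $(a,b)$ do lexicographically. So there is no negative cycle for any $T\ge T_0$, and none for $\Sigma$. The same paths are shortest for all $T\ge T_0$, and they are shortest for $\Sigma$. Hence the greatest non-positive point of $\mathrm{FW}(V(T))$ has the form $y+T\xi$, where $\xi\in\mathbb Z^n$ is the greatest non-positive point of $\mathrm{FW}(\Sigma)$. The last two assertions now follow from (1).

To show $\xi\ge-2\cdot\mathbf 1$, it suffices to find a point of $\mathrm{FW}(\Sigma)$ of norm at most $2$. We use the projection onto a tropical convex hull [8, 9]. By symmetry assume $\delta\ge0$, so that some $\beta_i>0$. Given $x\in\mathrm{FW}(\Sigma)$, put
$$x'_l=\min_{i:\beta_i>0}\Big(\Sigma_{il}+\max_j(x_j-\Sigma_{ij})\Big).$$
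Then $x'\ge x$ and $\|x'\|\le2$. Passing from $x$ to $x'$ increases none of the maximum terms of $f_\Sigma$ that have $\beta_i>0$. The remaining terms are non-increasing in $x$. So $x'\in\mathrm{FW}(\Sigma)$. ∎

To describe all finite solutions, we separate the finite entries from the infinite ones. Put
$$g(x)=\sum_{i:J_i^-=\emptyset}\beta_i\max_{j\in J_i^0}(x_j-V_{ij})-\sum_{i:J_i^+=\emptyset}\alpha_i\min_{j\in J_i^0}(x_j-V_{ij})-\delta\sum_jx_j,$$
$$Q=\sum_{i:J_i^-\ne\emptyset}\beta_i\Delta_{J_i^-}-\sum_{i:J_i^+\ne\emptyset}\alpha_i\Delta_{J_i^+}.$$
The sets $J_i^0$ occurring in $g$ are nonempty by Assumption 1. We have $D(x)=\partial g(x)+Q$, and so
$$\mathcal X^*=Y(g,Q)=\bigcup_{s\in Q}X(s),\qquad X(s)=\operatorname{argmin}\big(g+\langle s,\cdot\rangle\big).\tag{3}$$

We need two results from topology. The nerve theorem [10] says that a finite union of closed convex sets in Euclidean space is homotopy equivalent to their nerve. Dowker's theorem [11] concerns a relation between two finite sets. On either set, the subsets related to a common element of the other set form a simplicial complex, and the two complexes are homotopy equivalent.

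**Lemma 6.** *If $\mathcal X^*$ is nonempty, it is contractible.*

*Proof.* We have $X(s)\neq\emptyset$ exactly when $g+\langle s,\cdot\rangle$ is bounded below. So $Q'=\{s\in Q:X(s)\ne\emptyset\}$ is convex, and it is nonempty. Put $Q(x)=Q\cap(-\partial g(x))$, so that $x\in X(s)$ if and only if $s\in Q(x)$.

Since $g$ is polyhedral, there are only finitely many distinct sets $X(s)$ with $s\in Q'$, and finitely many distinct sets $Q(x)$ with $x\in\mathcal X^*$. They are closed and convex, and they cover $\mathcal X^*$ and $Q'$ respectively.

Relate $X(s)$ to $Q(x)$ when $x\in X(s)$. This depends on $s$ only through $X(s)$, and on $x$ only through $Q(x)$, so it is well defined. The two complexes of this relation are the nerves of the two covers. Hence $\mathcal X^*$ is homotopy equivalent to the convex set $Q'$. ∎

Define
$$\kappa^+(S)=g^\infty(\mathbf 1_S)+\max_{s\in Q}s(S),\qquad\kappa^-(S)=g^\infty(\mathbf 1_S)+\min_{s\in Q}s(S).$$
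Both can be evaluated one summand at a time, and neither depends on the values of the finite entries.

**Theorem 2.** *Let $V$ satisfy Assumption 1, with arbitrary weights $w_i>0$ and biases $\lambda_i\in[0,1]$.*

**(a)** *The set $\mathcal L$ is nonempty, compact and connected. It consists of the points that admit a compatible flow, and its finite part is $\mathcal X^*$.*

**(b)** *Any optimal flow for $V(T_0)$ yields a point of $\mathcal L$ with at most three levels. This point is finite whenever $\mathcal X^*\neq\emptyset$. The computation takes strongly polynomial time.*

**(c)** *The following are equivalent: $\mathcal X^*\ne\emptyset$; $\mathcal G^-$ carries a flow; $\kappa^+(S)\ge0$ for all proper $S$. When they hold, $\mathcal X^*$ is the contractible set (3).*

**(d)** *The following are equivalent: $\mathcal X^*$ is nonempty and bounded; $\mathcal L=\mathcal X^*$; $\kappa^-(S)>0$ for all proper $S$.*

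*Proof.* Part (a) is Lemmas 3 and 4.

For (c), a flow that is tight at a finite point is supported on $\mathcal G^-$. Conversely, if $\mathcal G^-$ carries a flow, Lemma 5 gives $\xi=\mathbf 0$, so $y\in\mathcal L\cap\mathbb T=\mathcal X^*$. The directional derivative of $f_\Sigma$ at $\mathbf 0$ is $g^\infty(x)+\max_{s\in Q}\langle s,x\rangle$. This function has the form of Section 2.4, and its value at $\mathbf 1_S$ is $\kappa^+(S)$. By the inequality in Lemma 2, it is non-negative exactly when $\kappa^+\ge0$ on proper sets. Now apply (1) and Lemma 6.

For (b), take the limit of $y+T\xi$ in Lemma 5. By (c), it is finite when $\mathcal X^*\ne\emptyset$. Min-cost flows and shortest paths can be computed in strongly polynomial time [12].

For (d), the first and third conditions are equivalent by (3) and Lemma 2. The set $\mathcal X^*=\mathcal L\cap\mathbb T$ is open in $\mathcal L$ and closed in $\mathbb T$. If it is bounded, it is compact and hence also closed in $\mathcal L$. If it is moreover nonempty, connectedness gives $\mathcal L=\mathcal X^*$. Conversely, $\mathcal L=\mathcal X^*$ makes $\mathcal X^*$ nonempty and compact. ∎

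**Remark 1.** Theorem 1 is the feasible case of (b). Indeed, by Lemma 5 the optimal flows for $V(T_0)$ are those that minimize first the cost for $\Sigma$, and then the cost for $V(0)$. When (1) holds, these are the optimal flows on $\mathcal G^-$. The first equivalence in (c) is observed in [6], and the condition on $\kappa^+$ is a form of Gale's feasibility theorem [12].

## 4 Computing the Whole Solution Set

For finite data, one flow describes every solution. For non-finite data, the work depends on $\dim Q$ and on the weights.

### 4.1 A Finite Decomposition

Each $X(s)$ is found from one min-cost flow problem. Keep only the arcs that occur in $g$, and give node $j$ demand $\delta-s_j$. If this problem is infeasible, $X(s)$ is empty. Otherwise, tightness of an optimal flow describes $X(s)$ by inequalities $x_l-x_j\le c$.

In particular, one flow describes $\mathcal X^*$ when $\dim Q=0$. This holds if each site has at most one entry $-\infty$ and at most one entry $+\infty$.

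**Theorem 3.** *If all $\alpha_i$, all $\beta_i$ and $\delta$ are integers, then $\mathcal X^*=\bigcup_{s\in Q\cap\mathbb Z^n}X(s)$. This union has at most $(1+n\sum_iw_i)^{\dim Q}$ members. For unweighted samples with a fixed common rational bias and bounded $\dim Q$, it can be computed in polynomial time.*

*Proof.* If $x\in\mathcal X^*$, total unimodularity gives an integral flow tight at $x$. Its rows corresponding to the summands of $Q$ give an integral $s\in Q$ with $x\in X(s)$.

Join two indices if they belong to a common simplex with nonzero coefficient in $Q$. The resulting graph has $n-\dim Q$ components, and the coordinate sum over each component is constant on $Q$. So $s\in Q$ is determined by the $\dim Q$ coordinates left after omitting one from each component. Each coordinate lies in $[-\sum_i\alpha_i,\sum_i\beta_i]$, an interval of length $n\sum_iw_i$. This gives the bound.

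To compute the union, enumerate these candidates and test membership in $Q$ by a maximum flow. In the unweighted case, take every $w_i$ equal to the denominator of the bias. ∎

### 4.2 Lower Bounds

We now show that the restrictions on $\dim Q$ and on the weights are both needed. Related phenomena are known for parametric flows, which can have exponentially many breakpoints [13] and can encode NP-hard questions [14]. We first encode piecewise-linear functions as samples.

**Lemma 7.** *Let $n\ge3$, $\lambda\in(0,1]$ and $r>0$. Let $h$ be a finite sum of terms $c(x_j-x_l-b)_+$, and $Z$ a finite sum of segments $c[\mathbf 0,\mathbf 1_j-\mathbf 1_l]$, where $c>0$ and $j\ne l$. There is a sample with common bias $\lambda$ such that*
$$D(x)=\partial h(x)+Z\qquad\text{whenever }\|x\|<r.$$
*Each summand uses $n(n-1)$ sites of weight $c/(n\lambda)$. Each summand of $Z$ uses one site with two entries $-\infty$, and all other entries are finite. If $Y(h,Z)$ is a nonempty compact subset of this ball, then $\mathcal X^*=Y(h,Z)$.*

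*Proof.* Let $\eta=(1-\lambda)/\lambda$, and choose $K\ge r$ with $K\ge r+|b|$ for every $b$ that occurs. For $j\ne l$ put
$$a_{jl}=\mathbf 1_j-\eta\mathbf 1_l-\tfrac{1-\eta}{n}\mathbf 1 .$$
These $n(n-1)$ vectors sum to zero. On the ball, the site $K(\mathbf 1_l-\mathbf 1_j)$ with weight $c/(n\lambda)$ contributes $ca_{jl}$ to $D(x)$. So any $ca_{jl}$ can be cancelled by the other $n(n-1)-1$ sites of this form.

Given a term of $h$, choose $k\notin\{j,l\}$. Take the site with entries $b,0,2K$ in positions $j,l,k$, and $K$ elsewhere. On the ball it has $A(x)\subseteq\{j,l\}$ and $B(x)=\{k\}$, and it contributes
$$ca_{lk}+c\,\partial(x_j-x_l-b)_+ .$$
For a summand of $Z$, use the same site with $-\infty$ in positions $j$ and $l$. It contributes $ca_{lk}+c[\mathbf 0,\mathbf 1_j-\mathbf 1_l]$. In both cases, cancel $ca_{lk}$.

Under the last hypothesis, $Y(h,Z)$ is open and closed in $\mathcal X^*$, which is connected by Lemma 6. ∎

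A *min-max circuit* assigns to each $k=3,\dots,n$ a gate $G_k(x)=\max(y,y')$ or $G_k(x)=\min(y,y')$. Here $y=x_j+b$ and $y'=x_l+b'$, with $j,l<k$.

**Lemma 8.** *For every min-max circuit with $n\ge3$, every $\Theta>0$ and every $\lambda\in(0,1]$, the path*
$$P=\{x\in\mathbb T:|x_1-x_2|\le\Theta,\ x_k=G_k(x)\text{ for }k\ge3\}$$
*is the Fermat–Weber set of a weighted sample with common bias $\lambda$, $O(n^3)$ sites and exactly two infinite entries. For rational input, the construction takes polynomial time.*

*Proof.* For a max gate and a min gate respectively, put
$$h_k=(x_k-y)_++2(y-x_k)_++2(y'-x_k)_+,$$
$$h_k=(y-x_k)_++2(x_k-y)_++2(x_k-y')_+ .$$
As a function of $x_k$, each has slope at most $-1$ below $G_k(x)$ and at least $1$ above it. Its subgradients are supported on $[k]$, have coordinate sum zero, and have entries of absolute value at most $5$.

With $\theta=x_1-x_2$, put
$$h_2=(\Theta-\theta)_++(\theta-\Theta)_++2(-\Theta-\theta)_+ .$$
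Its slopes in $\theta$ are $-3,-1,1$, with breaks at $\pm\Theta$. Let $c_k=10^{n-k}$, so that $5\sum_{k'>k}c_{k'}<c_k$. Set $h=\sum_{k\ge2}c_kh_k$ and $Z=2c_2[\mathbf 0,\mathbf 1_1-\mathbf 1_2]$.

Suppose $x_k\ne G_k(x)$ for some $k\ge3$. The $k$-th entry of every element of $c_k\partial h_k(x)$ has absolute value at least $c_k$. Only later gates also affect this entry, and they cannot cancel it. If $|\theta|>\Theta$, the same argument applies to the first entry of $c_2\partial h_2(x)+Z$. Thus $Y(h,Z)\subseteq P$.

Now let $x\in P$. For $k\geq3$, the $k$-th entries of the elements of $\partial h_k(x)$ cover $[-1,1]$. Choose subgradients for $k=n,n-1,\dots,3$ in turn, each time cancelling the $k$-th entry of the weighted sum. What remains is $\sigma(\mathbf 1_1-\mathbf 1_2)$ with $|\sigma|<c_2$, and an element of $c_2\partial h_2(x)+Z$ cancels it. So $Y(h,Z)=P$.

Finally, apply Lemma 7 with $r$ larger than $\Theta$ plus the sum of the absolute values of all gate constants. ∎

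**Theorem 4.** *Fix a rational $\lambda\in[0,1]$, and consider samples with common bias $\lambda$ whose weights and finite entries are rational.*

**(a)** *Deciding whether $\mathcal X^*$ is a single point is coNP-complete, even for unweighted samples with at most two infinite entries per site.*

**(b)** *If $\lambda\in\{0,1\}$, deciding the conditions of Theorem 2(d) is coNP-complete, even for unweighted samples with entries in $\{0,\pm\infty\}$.*

**(c)** *For each even $n\ge4$, there is a weighted sample with $O(n^3)$ sites and two infinite entries in total for which $\mathcal X^*$ is not a union of fewer than $2^{n/2-1}$ convex sets.*

**(d)** *For weighted samples with two infinite entries in total, and given indices $j,l$, deciding whether some $x\in\mathcal X^*$ has $x_j>x_l$ is NP-complete.*

*Proof.* Membership in $\mathcal X^*$ and emptiness of $\mathcal X^*$ are both tested by a maximum flow. The set is a union of polyhedra given by inequalities $x_l-x_j\le V_{il}-V_{ij}$ with finite entries. So two distinct points, or a point with $x_j>x_l$, can be chosen of polynomial size if they exist. A proper $S$ with $\kappa^-(S)\le0$ is a certificate in (b). This places the problems in NP or coNP. For the rest, assume by symmetry that $\lambda>0$.

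(a) Take a Max-Cut instance [15], given by a simple graph $([k],E)$ and an integer $1\le W\le\#E$. Add two coordinates $\top,\bot$ and put
$$h=W(x_\top-x_\bot)_++k\sum_{j\le k}\big((x_j-x_\top)_++(x_\bot-x_j)_+\big),$$
$$Z=\sum_{\{j,l\}\in E}\big([\mathbf 0,\mathbf 1_j-\mathbf 1_l]+[\mathbf 0,\mathbf 1_l-\mathbf 1_j]\big).$$
For proper $S$ let $S'=S\cap[k]$. Then $\min_{s\in Z}s(S)=-\operatorname{cut}(S')$, and there are four cases:

- if $\top\in S$ and $\bot\notin S$, then $h(\mathbf 1_S)=W$;
- if $\top,\bot\in S$, then $h(\mathbf 1_S)=k(k-\#S')>\operatorname{cut}(S')$;
- if $\top\notin S$ and $S'\ne\emptyset$, then $h(\mathbf 1_S)\ge k\,\#S'>\operatorname{cut}(S')$;
- if $S=\{\bot\}$, then $h(\mathbf 1_S)=k^2>0=\operatorname{cut}(S')$.

The set $Y(h,Z)$ is a cone containing $\mathbf 0$. By Lemma 2, it equals $\{\mathbf 0\}$ exactly when every cut has fewer than $W$ edges. Apply Lemma 7 with $r=1$. If $Y(h,Z)=\{\mathbf 0\}$ then $\mathcal X^*=\{\mathbf 0\}$, and otherwise $\mathcal X^*$ contains a segment. The coefficients $c$ are polynomially bounded integers, so repeating sites makes the sample unweighted.

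(b) For $\lambda=1$ the sets $B_i(x)$ play no role. Put $K=+\infty$ in the construction of (a). The contributions computed in Lemma 7 then hold for all $x$, so $\mathcal X^*=Y(h,Z)$.

(c) Let $n=2N$. Apply Lemma 8 with $\Theta=2^{N+1}$ and, for $1\le k<N$, the gates
$$x_{2k+1}=\max(x_{2k-1},x_{2k})-2^{N-k},\qquad x_{2k+2}=\min(x_{2k-1},x_{2k})+2^{N-k}.$$
Normalize $x_1+x_2=0$. On $P$ we have $(x_{2k-1},x_{2k})=(t_k,-t_k)$, where
$$t_{k+1}=|t_k|-2^{N-k},\qquad |t_k|\le2^{N-k+1}.$$
As a function of $t_1\in[-2^N,2^N]$, the coordinate $t_N$ has slopes $\pm1$ and values in $[-2,2]$. On a convex subset of $P$ it is affine in $t_1$, so there $t_1$ varies by at most $4$. At least $2^{N-1}$ convex sets are therefore needed.

(d) We reduce from 3-SAT [15] with $N$ variables, using the circuit of (c). Every sign vector $\epsilon\in\{\pm1\}^N$ occurs as the signs of $(t_1,\dots,t_N)$. To see this, take $t_N=\epsilon_N$ and work backwards by $t_k=\epsilon_k(t_{k+1}+2^{N-k})$. Inductively $0<|t_k|<2^{N-k+1}$, and $t_k$ has sign $\epsilon_k$.

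Give the two literals of the $k$-th variable the values $\pm t_k$. Let $F$ be the minimum over clauses of the largest literal value in the clause. Add gates that compute $F$. Also add their mirror images, with min and max exchanged and literals negated, which compute $-F$. Some point of $P$ has $F>-F$ exactly when the formula is satisfiable. ∎

**Remark 2.** Membership in $\mathcal L$ is a maximum flow problem if $z$ is finite or if every bias lies in $\{0,1\}$, because (C2) then adds nothing to (C1). In general it is NP-complete, already for $n=4$ and $\Lambda=\frac12\mathbf 1$.

The support of a compatible flow is a certificate. For hardness, let every site be $(0,0,-\infty,-\infty)$, and let $z=\lim_{T\to\infty}(1,0,-T,-T)$. The only relation is $1\succ_i2$. Since $\delta=0$, condition (C1) excludes all flow through nodes $1$ and $2$. By (C2), each $i$ has either $p_{i3}=q_{i4}=2w_i$ or $p_{i4}=q_{i3}=2w_i$. So $z\in\mathcal L$ exactly when the weights split into two parts of equal sum, which is the Partition problem [15]. Compare the hardness of weak optimality in interval linear programming [16].

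## 5 Inverse Feasibility for Non-Finite Samples

Fix $V$, $\Lambda$ and $x^0\in\mathbb T$, and write $A_i=A_i(x^0)$ and $B_i=B_i(x^0)$. Call $x^0$ *inverse feasible* if $x^0\in\mathcal X^*$ for some nonzero $w\ge\mathbf 0$, where sites of weight zero are discarded.

For finite data and $\Lambda=\mathbf 1$, the inverse feasible points form the min-plus tropical convex hull of the sample [7]; see also [6, Theorem 3]. This hull is the set where $\bigcup_iA_i=[n]$ [8]. Containment of optimal points in it is studied for more general gauges in [9]. We combine the weight formula of [7] with a Markov chain with uniform restarts, as used in PageRank.

**Theorem 5.** *Let $V$ satisfy Assumption 1.*

**(a)** *If every $\lambda_i>1/2$, then $x^0$ is inverse feasible if and only if $\bigcup_iA_i=[n]$. In that case all weights can be taken positive. The same holds with $B_i$ in place of $A_i$ if every $\lambda_i<1/2$.*

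**(b)** *If every $\lambda_i=1/2$, then $x^0$ is inverse feasible if and only if the digraph with arc set $\bigcup_iA_i\times B_i$ has a directed cycle, loops included.*

*Proof.* (a) By symmetry assume every $\lambda_i>1/2$. Then $\delta>0$, so a tight flow enters every node $j$. This gives $\bigcup_iA_i=[n]$.

Conversely, suppose $\bigcup_iA_i=[n]$. Choose $l_i\in B_i$ and put $\eta_i=(1-\lambda_i)/\lambda_i<1$. Define a Markov chain on $[n]$ as follows. From $j$, choose uniformly an $i$ with $j\in A_i$. Move to $l_i$ with probability $\eta_i$, and otherwise to a uniformly random state. All transition probabilities are positive, so there is a positive stationary distribution $\pi$. Put
$$p_{ij}=\frac{\pi_j}{\#\{i':j\in A_{i'}\}}\quad(j\in A_i),\qquad w_i=\frac{1}{n\lambda_i}\sum_jp_{ij},\qquad q_{il_i}=\alpha_i,$$
with all other entries zero. Then $w_i>0$, $\sum_jp_{ij}=\beta_i$ and $\alpha_i=\eta_i\beta_i$. Stationarity at $j$ reads $\sum_ip_{ij}=\sum_iq_{ij}+\delta$. So $(p,q)$ is a flow tight at $x^0$.

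(b) Here $\delta=0$ and $\alpha_i=\beta_i$. In a tight flow, $p_{ij}>0$ forces $q_{il}>0$ for some $l$, which forces $p_{i'l}>0$ for some $i'$. Repeating this step produces a cycle. Conversely, for each arc $(j,l)$ of a cycle, choose $i$ with $(j,l)\in A_i\times B_i$ and add $1$ to both $p_{ij}$ and $q_{il}$. This is a tight flow for the weights $w_i=\frac2n\sum_jp_{ij}$. ∎

## 6 Discussion

Under Assumption 1, a tropical Fermat–Weber problem always has a limiting solution, and one min-cost flow finds it. The full set of finite solutions is harder to handle than for finite data. It stays contractible when nonempty, but it can be non-convex, unbounded, or made of exponentially many pieces.

We have shown that $\mathcal L$ is connected, but we have not determined its homotopy type when it contains points at infinity. Theorem 5 also leaves open a combinatorial criterion for the remaining bias vectors, such as those with entries on both sides of $1/2$.
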